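# A tight trade-off between document length and computation for sparse mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity is imposed on mixture models in the hope that a document with few topics can be modeled from few words. We determine when this hope can be realized efficiently if the topics are unknown and possibly unidentifiable, and the topic proportions are arbitrarily correlated. Let $N$ be the size of the topic matrix, and let $\kappa\le N$ measure the spread of its entries. Suppose that each document uses $s$ topics and has $n\ge\mathrm{poly}(s,\log N,1/\epsilon)$ words. We give an algorithm whose perplexity is within a factor $e^{\epsilon}$ of that of an oracle knowing each document's true word distribution. It uses $N^{O(1+\log\kappa/\log n)}$ documents and time. This is polynomial at polylogarithmic document length if the spread is polylogarithmic, and at length $N^{\delta}$, for any fixed $\delta>0$, for all topic matrices. We prove that the exponent is optimal, up to a constant factor, among statistical query algorithms, a class that contains ours. Exact sparsity is not required: the error is bounded by the pseudo-Dirichlet penalty of the true proportions.

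## 1 Introduction

Mixture models for large datasets often have far more latent classes than there are observations on any one element. A corpus may cover thousands of topics while each document is a paragraph long. The usual response is to assume that each document mixes only a few topics. Statistically, a document with $s$ out of $K$ topics should then need about $s\log K$ words rather than $K$. The difficulty is to obtain such a saving with an efficient algorithm.

Larsson and Ugander [1] studied this problem for Probabilistic Latent Semantic Analysis (PLSA). The $L_1$ norm of a vector of proportions $x$ is constant, so they used the concave pseudo-Dirichlet penalty, which up to an additive constant is $\sum_z\log(1+x_z/\gamma)$. They gave conditions under which each M-step has a unique stationary point, and evaluated the method empirically by its perplexity. Their result concerns a single step of EM. It leaves open whether any efficient method is guaranteed to turn sparsity into low perplexity. Global optimization is an unpromising route, since sparse MAP inference is NP-hard even for known topics [2].

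Provable algorithms have mostly relied on further structure: anchor words [3], Dirichlet proportions with linearly independent topics [4], or a known and well-conditioned topic matrix [5]. Without such structure, the method of [6] is exponential in $K$, and the window predictors of [7] are superpolynomial already for $s=1$. Dictionary learning without incoherence is possible [8, 9], but those algorithms observe each signal in full and measure error in a fixed norm. The closest techniques are the implicit moment methods of [10, 11, 12], developed for Gaussian mixtures and related models. Their guarantees for mixtures are polynomial in the number of components, whereas a sparse topic model has $\binom Ks$ possible supports and a continuum of weights.

In this work we drop all assumptions of separability, rank and independence. We show that near-optimal perplexity can be reached at cost

$$N^{\Theta(1+\log\kappa/\log n)},$$

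where the lower bound is for statistical query algorithms. The spread $\kappa$ affects only the cost, and not the required document length. To achieve this we detect errors in a prediction through a statistic of about $\log N/\log n$ words. We then convert that statistic into a test on one word, using only a few words of the document at hand.

Section 2 sets up the problem. Section 3 shows that polynomially many tests control the perplexity, up to the pseudo-Dirichlet penalty. Section 4 contains the algorithm and our main theorem. Section 5 proves the lower bound, and Section 6 closes with a discussion.

## 2 Background and preliminaries

### 2.1 PLSA and perplexity

The topics $A_1,\dots,A_K$ are unknown distributions on a vocabulary of $W\ge2$ words, and $N\ge\max(KW,8)$ is a known bound. A document is generated by drawing proportions $x$ from an arbitrary unknown distribution on the simplex, and then drawing $n$ independent words from

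$$p=\sum_z x_zA_z .$$

A learner receives independent training documents and returns a predictor. The predictor maps a new document to a word distribution $\hat p$. The *risk* is $\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)$, averaged over training, the new document and all internal randomness. It is the logarithm of the ratio between the held-out perplexities of $\hat p$ and of $p$.

**Definition 1** *The topics have type $(a,m,\xi)$, where $a\le1$ and $m\le W$, if $A_z(w)\le a$ for all $z,w$ and each topic has mass at least $1-\xi$ on its $m$ heaviest words. The corresponding* spread *is $\kappa=\max(2,am)$.*

The learner is given $a$ and $m$. Every topic matrix has type $(1,W,0)$, so the definition is no restriction. If the nonzero entries of the matrix are within a factor $B\ge2$ of one another, we may take $\xi=0$ and $\kappa\le B$, however the supports overlap. If $A_z\le B\mu$ for a known background distribution $\mu$, splitting each word $w$ into $\lceil W\mu(w)\rceil$ equally likely copies gives $\kappa\le2B$. Merging the copies afterwards can only reduce the risk.

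Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. Time is counted in real arithmetic, with eigendecomposition treated as a polynomial-time operation.

### 2.2 Statistical queries

A *statistical query learner of complexity $Q$* [13] sees no training documents. It adaptively chooses at most $Q$ functions from documents to $[-1,1]$, and receives the expectation of each up to an adversarial error of $1/Q$. Its computation, and that of its predictor, is unrestricted. The model captures methods based on averaging over the corpus, such as moment and gradient methods.

## 3 The pseudo-Dirichlet penalty and threshold tests

In Sections 3 and 4, $C$ is a large absolute constant and $\gamma$ satisfies

$$1/N\le\gamma\le 1/(C\log N).\tag{1}$$

We first show how to certify that a prediction $q$ is close to $p$. Define levels $\ell_j=(\gamma/W)(1+\gamma)^j$ for $0\le j<J$, stopping at the first level that is at least 1. By (1), $J\le\gamma^{-2}$. Let $j_q(w)$ be the least $j$ with $\ell_j\ge q(w)$, and set

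$$\bar q(w)=\ell_{j_q(w)},\qquad q^\circ=\bar q/\|\bar q\|_1 .$$

Then $\bar q\ge q$, $\|\bar q-q\|_1\le2\gamma$ and $q^\circ\ge1/(2N^2)$.

Let $\Omega$ be the set of pairs $(w,j)$. We write $\nu$ and $\rho$ for the images of $(p+q)/2$ and $(p-q)/2$ under the map $w\mapsto(w,j_q(w))$. Let $A'_z$ be the restriction of $A_z$ to its $m$ heaviest words. The *threshold tests* are the nonzero functions on $\Omega$ of the form

$$\phi(w,j)=\mathbf 1\{A'_z(w)>t\,\ell_j\},\qquad t>0 .$$

They form a family $\Phi$ of size at most $KmJ\le NJ$, and each has support of size at most $mJ$. The family is unknown to the learner, but it does not depend on $x$ or $q$.

**Lemma 1** *If $\langle\phi,\rho\rangle\le\gamma$ for all $\phi\in\Phi$, then*

$$\mathrm{KL}(p\,\|\,q^\circ)\le O(\log N)\Big(\xi+\gamma\sum_z\log(1+x_z/\gamma)\Big).$$

**Proof.** Let $S=\{z:x_z\ge\gamma\}$, and put

$$p'=\sum_{z\in S}x_zA'_z,\qquad g=\sum_{z\in S}\min(x_zA'_z/\bar q,\,2).$$

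Each summand of $g$ equals $\int_0^2\mathbf 1\{A'_z>(t/x_z)\bar q\}\,dt$. The hypothesis therefore gives $\langle g,p-q\rangle\le4\gamma|S|$.

At words where $p'\le2\bar q$ we have $g=p'/\bar q$, and at all other words $g\ge2$. In both cases $(g-1)(p'-\bar q)\ge(\sqrt{p'}-\sqrt{\bar q})^2$. The vector $e=(p-p')+(\bar q-q)$ is nonnegative, and $p-q=p'-\bar q+e$. Hence

$$4\gamma|S|\ge\langle g-1,p-q\rangle\ge\|\sqrt{p'}-\sqrt{\bar q}\|^2-\|e\|_1 .$$

Let $u=\sum_z\min(x_z,\gamma)=\gamma|S|+\sum_{z\notin S}x_z$, and note that $u\ge\gamma$. Each of $\|e\|_1$, $\|p-p'\|_1$ and $\|\bar q-q^\circ\|_1$ is $O(\xi+u)$. Using $(\sqrt y-\sqrt{y'})^2\le|y-y'|$ and the triangle inequality, we get $\|\sqrt p-\sqrt{q^\circ}\|^2=O(\xi+u)$.

Now apply the standard inequality $t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2$ to $t=p(w)/q^\circ(w)\le2N^2$, and average over $w\sim q^\circ$. This gives $\mathrm{KL}(p\|q^\circ)\le O(\log N)(\xi+u)$. Finally, $\min(t,1)\le\log_2(1+t)$ for $t\ge0$, which bounds $u$ by the penalty. $\square$

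## 4 Learning from short documents

A given test may matter for only a $1/K$ fraction of the documents. To see such rare errors we use moments of $\rho$ of order $r$, where $r$ is the least even integer that is at least $12+\log N/\log(1/\gamma)$. We also set

$$\tau=\gamma^2,\quad \Lambda=2(\kappa J/\tau)^r,\quad \eta=\tau^r/\Lambda,\quad \pi=2^{-r-2}\eta^2,\quad b=\lceil r/\tau^2\rceil,\quad\beta=\tau^2/432 .$$

A *state* is a random triple $(p,q,\iota)$. Here $p$ is the word distribution of a document, $q\le a$ is the current prediction, and $\iota\in\{0,1\}$ marks the documents we wish to improve. The algorithm sees $q$ and $\iota$, but not $p$.

An unused word of the document yields a *signed word* $U\in\mathbb R^\Omega$ as follows. With probability $1/2$, let $U$ be the basis vector at $(w,j_q(w))$, where $w$ is the unused word. Otherwise draw $w\sim q$ and let $U$ be minus that basis vector. Given the state, signed words are independent and satisfy

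$$\mathbb EU=\rho,\qquad \mathbb E\,UU^\top=\operatorname{diag}\nu\preceq a\,\mathrm{Id},\qquad\|\rho\|^2\le a.\tag{2}$$

### 4.1 Estimating the residual moments

The tensor $T=\mathbb E[\iota\,\rho^{\otimes r}]$ is too large to write down. We approximate it by a tensor train [14], using the nested projections of [10, 11, 12]. The construction is not new, but we include a proof of the form we need, which assumes no bound on the rank of $T$.

**Lemma 2** *From $\mathrm{poly}(|\Omega|,r,1/\eta)$ independent states, with $2r$ signed words each, one can compute a representation of a tensor $\hat T$ such that $\|\hat T-T\|\le\eta a^{r/2}$ with probability at least $1/2$. Computing it, evaluating an entry, and sampling $\omega\in\Omega^r$ with probability $\hat T(\omega)^2/\|\hat T\|^2$ all take time $\mathrm{poly}(|\Omega|,r,1/\eta)$.*

**Proof.** Dividing $U$ and $\rho$ by $\sqrt a$, we may assume $\|\rho\|\le1$ and $\mathbb EUU^\top\preceq\mathrm{Id}$. Let $d=\lceil(6r+2)/\eta^2\rceil$. Starting from $\Pi_0=1$, we build matrices $\Pi_j=P_j(\Pi_{j-1}\otimes\mathrm{Id})$ with at most $d$ orthonormal rows, storing only the $P_j$. Each step uses new states.

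Let $y_j=(\Pi_{j-1}\otimes\mathrm{Id})\rho^{\otimes j}$ and $\Sigma_j=\mathbb E[\iota\,y_jy_j^\top]$. The matrix $\Sigma_j$ is positive semidefinite with trace at most 1. Let $Z=(\Pi_{j-1}\otimes\mathrm{Id})(U_1\otimes\dots\otimes U_j)$, and form $Z'$ likewise from the next $j$ signed words. Given the state, every coordinate of $Z$ has second moment at most 1. Thus $\iota ZZ'^\top$ is unbiased for $\Sigma_j$, and its entries have second moment at most 1. Averaging over $d^4|\Omega|^2$ states and symmetrizing gives $\hat\Sigma_j$ with $\mathbb E\|\hat\Sigma_j-\Sigma_j\|\le1/d$.

Take the top $d$ eigenvectors of $\hat\Sigma_j$, or all of them if there are fewer, as the rows of $P_j$. Put $P_j^\perp=\mathrm{Id}-P_j^\top P_j$. By Weyl's inequality,

$$\|P_j^\perp\Sigma_jP_j^\perp\|_{\rm op}\le 1/d+2\|\hat\Sigma_j-\Sigma_j\| .$$

The squared norm of $T$ lost at step $j$ is $\|\mathbb E[\iota\,P_j^\perp y_j\otimes\rho^{\otimes(r-j)}]\|^2$. For a scalar random variable $f$, Cauchy–Schwarz gives

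$$\|\mathbb E[\iota fP_j^\perp y_j]\|^2\le\|P_j^\perp\Sigma_jP_j^\perp\|_{\rm op}\,\mathbb Ef^2 .$$

Summing over the coordinates $f$ of $\rho^{\otimes(r-j)}$ bounds the expected loss by $3/d$. Hence $\mathbb E\|T-\Pi_r^\top\Pi_rT\|^2\le3r/d$.

Let $v$ be the average of $\iota\,\Pi_r(U_1\otimes\dots\otimes U_r)$ over $d^2$ further states, and set $\hat T=\Pi_r^\top v$. Then $\mathbb E\|\hat T-T\|^2\le(3r+1)/d\le\eta^2/2$, and Markov's inequality applies.

Finally, write $P_r^\top v=\sum_{o\in\Omega}v_o\otimes e_o$, where the $e_o$ are the basis vectors. The slice of $\hat T$ with last index $o$ is $\Pi_{r-1}^\top v_o$, which has norm $\|v_o\|$. Evaluation and sampling can therefore proceed one index at a time. $\square$

### 4.2 From $r$ words to one

The Euclidean norm is not the right measure for perplexity, and converting between them directly would cost a power of $\kappa$ in document length. We avoid this by keeping only the signs of the large entries:

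$$H=\operatorname{sign}(\hat T)\,\mathbf 1\{|\hat T|\ge\vartheta\},\qquad\vartheta=\big(\tau/(mJ)\big)^r .$$

A *probe* is a triple $(H,I,\omega)$. The set $I$ is a uniformly random proper subset of $\{1,\dots,r\}$, and $\omega\in\Omega^I$ is the restriction to $I$ of a sample from $\hat T^2/\|\hat T\|^2$. If $\hat T=0$, then $\omega$ is arbitrary.

To *run* the probe on a document, fix the arguments of $H$ in $I$ to $\omega$, and leave the first argument outside $I$ free. Contract each remaining argument with its own average of $b$ signed words. The result is a random function $h:\Omega\to\mathbb R$, computed from at most $rb$ words. Write $\|h\|_\nu^2=\sum_o\nu(o)h(o)^2$. We say that the probe *serves* $(p,q)$ if

$$\big(\mathbb E_h\langle h,\rho\rangle\big)^2>\frac{\tau^2}{9}\,\mathbb E_h\|h\|_\nu^2,\tag{3}$$

where $\mathbb E_h$ averages over the signed words only.

The next lemma is the central step. Its choice of $I$ is inspired by Levin's proof of the XOR lemma (see [15]). We make that choice using second moments, which is what allows the block size $b$ to be so small.

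**Lemma 3** *Suppose that $\langle\phi^{\otimes r},T\rangle\ge4\tau^r$ for some $\phi\in\Phi$. Draw a probe and, independently, a state. With probability at least $\pi$, we have $\iota=1$ and the probe serves $(p,q)$.*

**Proof.** Condition on a $\hat T$ satisfying the bound of Lemma 2. Then $\|\hat T\|\le2a^{r/2}$, so

$$\|H\|\le\|\hat T\|/\vartheta\le\Lambda a^{-r/2}.\tag{4}$$

Also $\|\phi^{\otimes r}\|\le(mJ)^{r/2}\le\Lambda a^{-r/2}$. Exchanging $T$ and $\hat T$ thus changes an inner product with $H$ or $\phi^{\otimes r}$ by at most $\Lambda\eta=\tau^r$. The definition of $H$ gives

$$\langle H,\hat T\rangle\ge\langle\phi^{\otimes r},\hat T\rangle-\vartheta(mJ)^r=\langle\phi^{\otimes r},\hat T\rangle-\tau^r .$$

It follows that $\langle H,T\rangle\ge\tau^r$.

For $I\subseteq\{1,\dots,r\}$ and $\omega\in\Omega^I$, let $H_\omega$ be the corresponding slice of $H$. Define

$$G(\omega)=\langle H_\omega,\rho^{\otimes(r-|I|)}\rangle,\qquad\zeta_I=\mathbb E\Big[\iota\sum_{\omega\in\Omega^I}\nu^{\otimes I}(\omega)\,G(\omega)^2\Big].$$

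Then $\zeta_\emptyset\ge\langle H,T\rangle^2\ge\tau^{2r}$, while $\zeta_{\{1,\dots,r\}}\le1$ because $|H|\le1$. The maximum of $\tau^{2|I|}\zeta_I$ over all subsets is therefore attained at a proper subset $I$. Fix this $I$, and note that $\zeta_I\ge\tau^{2r}$.

Let $i$ be the first index outside $I$. The probe $(H,I,\omega)$ has $\mathbb E_h\langle h,\rho\rangle=G(\omega)$. By (2), an average of $b$ signed words has second moment matrix at most $\rho\rho^\top+b^{-1}\operatorname{diag}\nu$. Tensor products preserve the order of positive semidefinite matrices. Expanding the product and using the maximality of $I$, we obtain

$$\begin{aligned}\mathbb E\Big[\iota\sum_\omega\nu^{\otimes I}(\omega)\,\mathbb E_h\|h\|_\nu^2\Big]&\le\sum_{I'\supseteq I\cup\{i\}}b^{-(|I'|-|I|-1)}\zeta_{I'}\\&\le\frac{\zeta_I}{\tau^2}\Big(1+\frac1{b\tau^2}\Big)^r\le\frac{3\zeta_I}{\tau^2}.\end{aligned}$$

The terms for which (3) fails thus contribute at most $\zeta_I/3$ to $\zeta_I$. Consequently

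$$\mathbb E\Big[\iota\sum_\omega\nu^{\otimes I}(\omega)\,G(\omega)^2\,\mathbf 1\{(H,I,\omega)\text{ serves }(p,q)\}\Big]\ge\tau^{2r}/2.\tag{5}$$

For every state, $\nu^{\otimes I}(\omega)\le a^{|I|}$ and $G(\omega)^2\le a^{r-|I|}\|H_\omega\|^2$. By (4), the probability of drawing $\omega$ given $I$ is

$$\frac{\|\hat T_\omega\|^2}{\|\hat T\|^2}\ge\frac{\vartheta^2\|H_\omega\|^2}{\|\hat T\|^2}\ge\frac{a^r\|H_\omega\|^2}{\Lambda^2}\ge\frac{\nu^{\otimes I}(\omega)\,G(\omega)^2}{\Lambda^2}.$$

By (5), the desired event has conditional probability at least $\eta^2/2$. The set $I$ is chosen with probability at least $2^{-r}$, and $\hat T$ is accurate with probability at least $1/2$. $\square$

The *candidates* produced by a run are the sets of words $\{w:h(w,j_q(w))>t\}$, for $t\in\mathbb R$, and their complements. There are at most $4W$ of them.

**Lemma 4** *If a probe serves $(p,q)$, then with probability at least $\tau^2/36$ a run produces a candidate $B$ with $p(B)-q(B)\ge3\beta$.*

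**Proof.** Let $v=(\mathbb E_h\|h\|_\nu^2)^{1/2}$, and let $\mathcal E$ be the event $|\langle h,\rho\rangle|>\tau\|h\|_\nu/6$. Since $|\rho|\le\nu$, we always have $|\langle h,\rho\rangle|\le\|h\|_\nu$. By (3) and Cauchy–Schwarz,

$$\tau v/3<\mathbb E_h|\langle h,\rho\rangle|\le\tau v/6+v\sqrt{\Pr(\mathcal E)},$$

so $\Pr(\mathcal E)\ge\tau^2/36$.

Let $\delta$ be the maximum of $p(B)-q(B)$ over the candidates. Every upper or lower level set of $h$ has $\rho$-measure at most $\delta/2$ in absolute value. Together with Chebyshev's inequality, this gives

$$|\langle h,\rho\rangle|\le\int_0^\infty|\rho(h>t)-\rho(h<-t)|\,dt\le\int_0^\infty\min\big(\delta,\|h\|_\nu^2/t^2\big)\,dt=2\sqrt\delta\,\|h\|_\nu .$$

On $\mathcal E$ we conclude that $\delta\ge\tau^2/144=3\beta$. $\square$

### 4.3 The algorithm

Set

$$t_*=\lfloor2\beta^{-2}\log W\rfloor+1,\qquad M=\lceil2t_*/(\pi\gamma)\rceil,$$

$$L=\lceil36\tau^{-2}\log(2M)\rceil,\qquad L'=\lceil\beta^{-2}\log(16M^2LW)\rceil .$$

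The predictor starts from the uniform distribution $q$. It has $t_*$ stages, each with its own list of $M$ probes and its own block of words from the document. A stage consists of two steps.

**Search step:** Run each probe $L$ times. The $L$ runs use disjoint words, but all probes share these words. For each candidate $B$, estimate $p(B)$ by its frequency $\tilde p(B)$ among $L'$ further words.

**Update step:** If no candidate has $\tilde p(B)-q(B)\ge2\beta$, halt. Otherwise take such a $B$, let $q^+\propto q\,e^{\beta\mathbf 1_B}$, and replace $q$ by $\min(a,cq^+)$, where $c\ge1$ makes the total mass 1.

On halting, or after the last stage, the predictor outputs $q^\circ$. The update is the familiar multiplicative rule for fitting a distribution against distinguishers, with capping; compare [16, 17].

The lists are trained one stage at a time, and one probe at a time. Fix a stage, and let $q$ be the prediction on entering it, frozen if the predictor has already halted. Let $\iota_i$ indicate that the document reaches this stage and would halt there if the list held only its first $i$ probes. We build probe $i+1$ from the state $(p,q,\iota_i)$ as in Sections 4.1 and 4.2. This uses new training documents, each with $2r$ words reserved for Lemma 2.

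We can now state our main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let the topics have type $(a,m,\xi)$, let the proportions have any distribution, let $\gamma$ satisfy (1), and let $n\ge C\gamma^{-21}$. Then the learner above has*

$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\le C\log N\Big(\xi+\gamma\,\mathbb E\sum_z\log(1+x_z/\gamma)\Big).$$

*The number of training documents, the training time and the prediction time are at most $N^{C(1+\log\kappa/\log(1/\gamma))}$.*

**Proof.** We first show that the predictor usually halts. A stage has at most $4MLW$ candidates, determined before its $L'$ further words are read. By Hoeffding's inequality, all its estimates are accurate to within $\beta$ except with probability $1/(2M)$. When they are, an update has $p(B)-q(B)\ge\beta$, and Hoeffding's lemma gives

$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q^+)\ge\beta\big(p(B)-q(B)\big)-\beta^2/8\ge\beta^2/2 .$$

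Capping does not undo this gain. Let $q'=\min(a,cq^+)$. The function $\log(q'/q^+)$ equals $\log c$ at uncapped words. At capped words it is at most $\log c$, and there $p\le a=q'$. Hence

$$\mathrm{KL}(p\|q^+)-\mathrm{KL}(p\|q')=\langle p,\log(q'/q^+)\rangle\ge\langle q',\log(q'/q^+)\rangle\ge0 .$$

Initially $\mathrm{KL}(p\|q)\le\log W$. The predictor therefore halts within $t_*$ stages except with probability $t_*/(2M)\le\gamma$.

Next we show that it rarely halts while a threshold test is violated. Fix a stage. On a common realization of the document, $\iota_0\ge\iota_1\ge\dots\ge\iota_M$. Let $T_i=\mathbb E[\iota_i\rho^{\otimes r}]$, with the training held fixed. Call $T_i$ *bad* if it satisfies the hypothesis of Lemma 3. Since $r$ is even, $\langle\phi^{\otimes r},T_i\rangle$ is nonincreasing in $i$. So if $T_M$ is bad, then every $T_i$ is bad.

Condition on the training through probe $i$, and suppose that $T_i$ is bad. By Lemma 3, with probability at least $\pi$ we have $\iota_i=1$ and probe $i+1$ serves $(p,q)$. Whether it serves depends only on the probe and on $(p,q)$, not on the words used in this stage. Given that it serves, Lemma 4 shows that all $L$ runs fail with probability at most $1/(2M)$. Allowing also for inaccurate estimates,

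$$\Pr(\text{probe }i+1\text{ serves},\ \iota_{i+1}=1)\le1/M\le\pi/2 .$$

Subtracting and removing the conditioning gives $\mathbb E(\iota_i-\iota_{i+1})\ge(\pi/2)\Pr(T_M\text{ is bad})$. We sum over $0\le i<M$ to get

$$\Pr(T_M\text{ is bad})\le2/(\pi M)\le\gamma/t_* .$$

If $T_M$ is not bad, then Markov's inequality and the choice of $r$ give

$$\Pr\Big(\iota_M=1,\ \max_{\phi\in\Phi}\langle\phi,\rho\rangle>\gamma\Big)\le4|\Phi|(\tau/\gamma)^r\le4NJ\gamma^r\le4\gamma^{10}.$$

For large $C$, (1) implies $t_*\le\gamma^{-9}$. Summing over the stages, the final $q$ satisfies the hypothesis of Lemma 1 except with probability $6\gamma$. On the exceptional event the divergence is at most $\log(2N^2)$. Since $\sum_z\log(1+x_z/\gamma)\ge\log2$, the risk bound follows.

It remains to count resources. By (1), $r\le15\log N/\log(1/\gamma)\le1/\gamma$. Thus $1/\eta$, $M$ and $b^r$ are all at most

$$(\kappa/\gamma)^{O(r)}=N^{O(1+\log\kappa/\log(1/\gamma))}.$$

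A run needs at most $Wb^r$ entries of $H$, so Lemma 2 gives the claimed time and number of documents. Since $\kappa\le N$, we have $\log M=O(\log^2N)=O(\gamma^{-2})$. Hence $L$ and $rb$ are $O(\gamma^{-6})$, and $L'=O(\gamma^{-10})$. A document needs $t_*(Lrb+L')+2r=O(\gamma^{-21})$ words. $\square$

**Corollary 1** *Suppose that $\xi=0$ and each document uses at most $s$ topics. There is an absolute constant $C'$ such that, if $0<\epsilon<1$ and $(s\log N/\epsilon)^{C'}\le n\le N$, then risk at most $\epsilon$ is attained with $N^{O(1+\log\kappa/\log n)}$ documents and time.*

**Proof.** Take $\gamma=(C/n)^{1/21}$, and use $\sum_z\log(1+x_z/\gamma)\le s\log(1+N)$. $\square$

Training uses the corpus only through the averages in Lemma 2, whose summands have second moment at most 1. Clipping such a summand at $\pm1/\delta$ changes its mean by at most $\delta$. After averaging out internal randomness, a query with error $\delta^2$ then gives the mean to within $2\delta$. Taking $\delta=1/(2d^2|\Omega|)$ shows that Theorem 1 also holds for a statistical query learner whose complexity obeys the same bound.

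## 5 A matching lower bound

We now show that the term $\log\kappa/\log n$ cannot be removed. Auxiliary symbols are defined afresh in this section, and asymptotics refer to $N\to\infty$. Assume

$$n\ge\log^{13}N,\qquad n^8\le\kappa\le N^{1/4}.\tag{6}$$

Let $R$ be the power of two in $[n^3,2n^3)$, and set

$$V=\Big\lfloor\frac{\kappa}{2R}\Big\rfloor,\quad r=\Big\lfloor\frac{\log N}{4\log R}\Big\rfloor,\quad k=\lceil\log^3N\rceil,\quad\lambda=\frac{2n}R,\quad\theta=8k^2\lambda .$$

Then $V\ge\sqrt\kappa$, $r\ge\log N/(32\log n)$ and $R\theta^2\le256k^4/n=o(1)$.

The words are triples $(i,j,b)$ with $i\le R$, $j\le V$ and $b=\pm1$. We call $i$ the *group* of the word. Identify the groups with the field $\mathbb F_R$, and let $c_i=(-1)^{\operatorname{Tr}P(i)}$ for a uniformly random polynomial $P$ of degree less than $r$. The vector $c$ takes at most $R^r\le N^{1/4}$ values, and any $r$ of its coordinates are independent and uniform. Given hidden signs $\sigma\in\{\pm1\}^{R\times V}$, define

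$$u_{i,c}(j,b)=\frac{1+0.9\,b\,c_i\sigma_{ij}}{2V},\qquad A_c(i,j,b)=\frac{u_{i,c}(j,b)}R .$$

A document with at most one word per group is a sample from a planted constraint satisfaction problem, of the kind used for lower bounds in [18, 7]. In a topic model, however, the words are conditionally independent. Two of them occasionally fall in the same group, and such pairs reveal $\sigma$. We cancel this leak by adding a few single-word topics. The construction builds on moment matching for Poisson mixtures, as used in [19].

**Lemma 5** *Let $u\le1/V$ be a distribution on the $2V$ words of a group. There are a random measure $\Xi_u$ and a random multiset $Y$ on these words such that:*

*(i) $\Xi_u$ is a sum of $Z$ point masses, each of size at most 1, and $\mathbb E\,2^Z\le e^{\theta^2}$.*

*(ii) The law of $Y$ does not depend on $u$, and $\Pr(Y\ne\emptyset)\le\theta^2$.*

*(iii) A Poisson process with random intensity $\lambda u+\Xi_u$ is within total variation $O(e^{-k})$ of the following: draw $Y$, and independently, with probability $\lambda$, add one word drawn from $u$.*

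**Proof.** Markov's polynomial inequality states that $|f'(0)|\le2k^2\max_{[0,1]}|f|$ when $\deg f\le k$. By the Hahn–Banach and Riesz theorems, there is thus a signed measure $\mu$ on $[0,1]$ with $|\mu|([0,1])\le2k^2$ and

$$\int y^l\,d\mu(y)=\mathbf 1\{l=1\},\qquad0\le l\le k .$$

On pairs $(w,y)$, let $\alpha=u\otimes\mu$, and let $\bar\alpha$ be the product of $|\mu|$ with the measure giving mass $1/V$ to every word. Then $|\alpha|\le\bar\alpha$. The total mass of $\alpha$ is 0, and that of $\bar\alpha$ is some $\ell\le4k^2$. For each $l\ge2$,

$$\frac{\lambda^l}l\big(\bar\alpha^{\otimes l}-(-\alpha)^{\otimes l}\big)$$

is therefore a positive measure on $l$-tuples of pairs, with mass $(\lambda\ell)^l/l$.

Draw independent Poisson processes of tuples with these intensities. Let $\Xi_u$ be the sum of $y\delta_w$ over all entries of all tuples. Then $\log\mathbb E2^Z\le\sum_{l\ge2}(2\lambda\ell)^l/l\le\theta^2$, which is (i). Let $\Xi_0$ be the same construction with $\alpha$ replaced by zero, and let $Y$ be a Poisson process with intensity $\Xi_0$. The expected number of tuples is at most $\theta^2$, which gives (ii).

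For (iii) we use probability generating functions in variables $t_w$, normed by the sum of the absolute values of their coefficients. This norm is submultiplicative, and on differences of generating functions it is twice the total variation distance. Put $g_w=t_w-1$ and

$$\psi=\sum_wu(w)g_w,\qquad\tilde\psi=\int e^{yg_w}\,d\alpha,\qquad\chi=\int e^{yg_w}\,d\bar\alpha .$$

Both $\tilde\psi$ and $\chi$ have norm at most $\ell$. By the moment conditions, $\psi-\tilde\psi$ has norm at most $2k^2\sum_{l>k}2^l/l!\le e^{-k}$.

The exponential formula for Poisson processes shows that $Y$ has generating function $G=\exp\sum_{l\ge2}\lambda^l(\chi^l-\ell^l)/l$. It also shows that the process in (iii) has generating function

$$e^{\lambda\psi}\,G\,\exp\Big(-\sum_{l\ge2}\frac{(-\lambda\tilde\psi)^l}l\Big)=G\,(1+\lambda\tilde\psi)\,e^{\lambda(\psi-\tilde\psi)} .$$

This is within $O(e^{-k})$ of $G(1+\lambda\psi)$, the generating function of the multiset described in (iii). $\square$

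**Theorem 2** *For large $N$ and parameters satisfying (6), there is a family of topic models with $KW\le N$, $\xi=0$, spread at most $\kappa$, and at most $\log^3N+2$ topics per document, with the following property. Every statistical query learner of complexity at most*

$$N^{\log\kappa/(256\log n)}$$

*has risk at least $1/20$ on some model in the family.*

**Proof.** The model $\mathcal M_\sigma$ has the topics $A_c$, together with one topic concentrated on each word. Thus $W=2RV\le\kappa$ and $K\le2N^{1/4}$, and we use the type $(1,W,0)$.

To generate $p$, draw $c$ and then independent measures $\Xi_{u_{i,c}}$ for all groups. Let $\Xi$ be their sum, replaced by zero if there are more than $k$ point masses in total. By Lemma 5(i), this replacement has probability $O(2^{-k})$. Let $p$ be $2nA_c+\Xi$ normalized to mass 1. It mixes at most $k+1$ topics, and puts weight $1-o(1)$ on $A_c$.

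Let $\mathbb P_\sigma$ be the law of $X=(X_1,\dots,X_R)$ when we draw $c$ and then independent words $X_i\sim u_{i,c}$. Under $\mathbb P_0$, let the $X_i$ be independent and uniform in their groups. From $X$ we simulate a document as follows. Keep each $X_i$ with probability $\lambda$, add an independent copy of $Y$ in every group, shuffle, and take the first $n+1$ words, padding if necessary. The simulation does not use $\sigma$ or $c$.

A Poisson process with intensity $2nA_c+\Xi$ has more than $n$ points except with probability $e^{-n/4}$. Its shuffled points are independent draws from $p$. So by Lemma 5(iii), the simulation under $\mathbb P_\sigma$ is within total variation

$$\Delta=O(Re^{-k}+2^{-k}+e^{-n/4})$$

of an $(n+1)$-word document from $\mathcal M_\sigma$. Put $Q=V^{r/4}$. This is at least the complexity in the statement. Also $\log Q\le\log^2N$, so $\Delta=o(1/Q)$.

Let $f$ be a $[-1,1]$-valued function of $n+1$ words, and let $\tilde f(X)$ be its conditional mean in the simulation. Write $X_i=(i,j_i,b_i)$, and expand $\tilde f=\sum_Sf_S(\mathbf j)\prod_{i\in S}b_i$. Since any $r$ coordinates of $c$ are independent and uniform,

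$$\mathbb E_{\mathbb P_\sigma}\tilde f-\mathbb E_{\mathbb P_0}\tilde f=\sum_{|S|>r}0.9^{|S|}\,\mathbb E\Big[\prod_{i\in S}c_i\Big]\,\mathbb E_{\mathbf j}\Big[f_S(\mathbf j)\prod_{i\in S}\sigma_{ij_i}\Big].$$

For uniform $\sigma$, distinct monomials in $\sigma$ are orthonormal. The mean square of the right side is therefore at most $\sum_{|S|>r}V^{-|S|}\,\mathbb Ef_S^2\le V^{-r}$, by Parseval's identity. By Chebyshev's inequality,

$$|\mathbb E_{\mathcal M_\sigma}f-\mathbb E_{\mathbb P_0}\tilde f|\le1/Q\tag{7}$$

except on a fraction $4Q^2V^{-r}=4/Q^2$ of the $\sigma$.

Fix the learner's randomness, and answer each query $f$ with $\mathbb E_{\mathbb P_0}\tilde f$. This determines at most $Q$ queries and a predictor, none depending on $\sigma$. Let $\hat p$ be the prediction from the first $n$ words, and let $\bar w$ denote $w$ with its sign reversed. Consider one further function,

$$f_*=\mathbf 1\{\hat p(w_{n+1})>\hat p(\bar w_{n+1})\},$$

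averaged over the predictor's randomness. For a $1-o(1)$ fraction of the $\sigma$, (7) holds for $f_*$ and for all the queries. Fix such a $\sigma$. Our answers are then legal for $\mathcal M_\sigma$.

With probability $1-o(1)$, independently of $X$, the simulation keeps more than $n$ words and all copies of $Y$ are empty. Under $\mathbb P_0$, the sign of $w_{n+1}$ is then uniform and independent of everything else in the document. Hence $\mathbb E_{\mathcal M_\sigma}f_*\le1/2+o(1)$.

On the other hand, let $F$ be the set of words with $b=c_i\sigma_{ij}$, so that $p(F)\ge0.94$. Let $B=\{w:\hat p(w)\le\hat p(\bar w)\}$, and let $\delta$ be the total variation distance between $p$ and $\hat p$. Sign reversal maps $F$ onto its complement, so

$$p(B)\le0.06+\delta+\hat p(B\cap F)\le0.06+\delta+\hat p(F^c)\le0.12+2\delta .$$

Since $\mathbb E_{\mathcal M_\sigma}f_*=1-\mathbb E\,p(B)$, we get $\mathbb E\delta\ge0.19-o(1)$. By Pinsker's inequality the risk is at least $0.07$ for large $N$. Averaging over $\sigma$ and the learner's randomness completes the proof. $\square$

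Corollary 1 applies to these models once $n$ exceeds a fixed power of $\log N$. The two exponents then agree up to a constant factor. For $\kappa<n^8$ the upper bound is already polynomial, and raising $\kappa$ from $N^{1/4}$ to $N$ changes $\log\kappa$ only by a constant factor.

## 6 Discussion

We have shown that sparsity of the proportions is enough for efficient prediction from short documents, with no identifiability assumption. For polylogarithmic sparsity and spread, polylogarithmically many words suffice in polynomial time. For arbitrary topics $N^\delta$ words suffice, and no statistical query learner of polynomial complexity can reduce this to $N^{o(1)}$. In the hard models, all but a vanishing fraction of the documents have a single topic. The difficulty comes from rare, highly concentrated components that mask the moments of the others.

The pseudo-Dirichlet penalty of [1] enters in a new role. We never optimize it, and the learner is not told $s$. It arises in Lemma 1 as the price of checking the heavy topics and ignoring the light ones.

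The results have three limitations. The algorithm predicts words but does not recover topics, which at this generality are not determined by the data. The lower bound is proved for statistical query learners, not for all algorithms. Finally, the polynomials are large, and we have not tried to optimize them. Whether the document length can be brought down to nearly $s\log K/\epsilon$ in polynomial time remains open.
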